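\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Price of Convexity in Learning from Satisfying Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pal and Pokhriyal \cite{PP} propose to learn the uniform distribution over the satisfying assignments of a Boolean function by stochastic gradient descent, assuming that the log loss is convex and $\rho$-Lipschitz on a set of radius $B$. They leave open how this compares with the usual assumption that the function is a low degree threshold function. We ask how large $B\rho$ must be for threshold functions of $n$ variables when the model may be designed freely, in any dimension. For inverse polynomial KL error, the answer is $n^{\Theta(\log n)}$ in degree one. For error $n^{-2}$, it is $2^{n/2}$, up to polynomial factors, in every higher degree. The quasi-polynomial model covers all halfspaces, however large their weights and however rare their satisfying assignments. No exponential family comes close to it: at error $n^{-2}$, these need $B\rho\ge\exp(\Omega(n^{1/4}))$.
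\end{abstract}

\section{Introduction}
\emph{Learning from satisfying assignments} is an unsupervised counterpart of Valiant's PAC model \cite{Val}. The learner sees uniformly random satisfying assignments of an unknown Boolean function and has to reproduce their distribution. De, Diakonikolas and Servedio \cite{DDS} solved this problem in polynomial time for halfspaces, and gave cryptographic evidence that it is hard for threshold functions of degree two. Canonne, De and Servedio \cite{CDS} treated continuous distributions. Pal and Pokhriyal \cite{PP} take a different route. They assume that the target belongs to a parametric model whose log loss is convex and $\rho$-Lipschitz on a set of radius $B$, so that $B^2\rho^2/\epsilon^2$ steps of stochastic gradient descent (SGD) give KL error $\epsilon$. They take $B=\rho=1$, and remark that they could not show their assumption equivalent to the threshold assumption of \cite{DDS,CDS}.

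We make the comparison quantitative: \emph{what is the least $B\rho$ of a convex model that approximates the satisfying assignments of every threshold function?} For inverse polynomial error we show that it is $n^{\Theta(\log n)}$ for halfspaces. So halfspaces do admit convex models far smaller than a table of all probabilities, but no model makes the SGD bound polynomial. At error $n^{-2}$, degree two is already about as expensive as the class of all Boolean functions. These results are unconditional. Most of the work is in the upper bound, where the obstacle is normalization. Convexity forces an average of parameter vectors to give high probability to many points, and these probabilities must still sum to at most one.

The closest earlier work is of two kinds. Feldman, Perkins and Vempala \cite{FPV} and Feldman, Guzm\'an and Vempala \cite{FGV} use planted distributions to prove lower bounds on convex relaxations, and our Lemma~\ref{lem:lower} adapts their idea to the log loss. Chornomaz, Moran and Waknine \cite{CMW} bound the dimension needed to reduce classification to convex optimization. On the positive side, Diakonikolas, Ren and Zarifis \cite{DRZ} and Diakonikolas, Iakovidis, Kane and Ma \cite{DIKM} learn halfspaces with one-sided label noise, with dimension dependence $n^{O(\log(1/\epsilon))}$. They bound running time, which we do not. However, their results concern Gaussian space and additive error, their remaining factors are not quasi-polynomial in $1/\epsilon$ in general, and they do not produce a convex model. We need relative error on the cube. We know of no earlier convex model with subexponential $B\rho$ for all halfspaces at inverse polynomial error. Borrowed techniques are credited where they are used.

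\section{Risk Minimization}
Logarithms are natural and $n\ge2$. We identify a Boolean function $f$ with its set of satisfying assignments in $\{0,1\}^n$, assumed nonempty, and write $U_f$ for the uniform distribution on it. A threshold function of degree $k$ is a set $\{x:p(x)\ge0\}$ with $\deg p\le k$. Halfspaces are the case $k=1$.

A \emph{convex model} with parameters $B,\rho$ consists of a compact convex set $W\subseteq\{w\in\R^d:\|w\|\le B\}$ and, for every $x$, a convex $\rho$-Lipschitz function $l(\cdot,x)$ on $\R^d$, such that
\begin{equation}\label{eq:kraft}
\sum_x e^{-l(w,x)}\le1\qquad\text{for all }w\in W.
\end{equation}
The dimension $d$ is arbitrary. We put $P_w(x)=e^{-l(w,x)}$ and give any remaining mass to a failure symbol. Conditioning on not failing only reduces the errors below. The risk under a distribution $D$ is $L_D(w)=\E_{x\sim D}\,l(w,x)$, so that
\[
L_{U_f}(w)=\log|f|+KL(U_f,P_w).
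\]
Since single points are halfspaces, asking only that the risk be convex and Lipschitz for every halfspace target would give the same notion.

The model is \emph{$\epsilon$-accurate} for a class $\mathcal C$ if every $f\in\mathcal C$ has a $w_f\in W$ with $KL(U_f,P_{w_f})\le\epsilon$. Let $R(\mathcal C,\epsilon)$ be the infimum of $B\rho$ over such models. An accurate model has nearly constant loss on its target.

\begin{lemma}\label{lem:flat}
If $KL(U_f,P_w)\le\epsilon\le1$ and $h=l(w,\cdot)-\log|f|$, then $\E_{U_f}|h|\le4\sqrt\epsilon$ and $\sum_{x\notin f}e^{-h(x)}\le\epsilon|f|$.
\end{lemma}
\begin{proof}
Under $U_f$ we have $\E h\le\epsilon$ and $\E e^{-h}=P_w(f)\le1$. The negative part $h_-$ satisfies $h_-^2/2\le h+e^{-h}-1$. So $\E h_-\le\sqrt{2\epsilon}$ and $\E|h|\le\epsilon+2\sqrt{2\epsilon}$. Jensen's inequality gives $P_w(f)\ge e^{-\epsilon}$, which with \eqref{eq:kraft} proves the second claim.
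\end{proof}

\section{Stochastic Gradient Descent}
The product $B\rho$ matters because it controls the standard guarantee for SGD. Let $\Pi_W$ be the Euclidean projection onto $W$.

\begin{algorithm}[H]
\SetAlgoLined
$w^{(1)}=\Pi_W(0)$\;
\For{$t=1,\dots,T$}{
draw $x\sim D$ and a subgradient $v\in\partial l(w^{(t)},x)$\;
$w^{(t+1)}=\Pi_W(w^{(t)}-\eta v)$\;
}
\textbf{Output} the average $\bar w$ of $w^{(1)},\dots,w^{(T)}$\;
\caption{Projected SGD with step size $\eta$}
\end{algorithm}

\begin{theorem}[{\cite[Chapter 14]{SB}}]\label{thm:sgd}
If $T\ge B^2\rho^2/\epsilon^2$ and $\eta=B/(\rho\sqrt T)$, then $\E L_D(\bar w)\le\min_W L_D+\epsilon$.
\end{theorem}

For an $\epsilon$-accurate model and $D=U_f$, the expected KL error is thus at most $2\epsilon$. By Pinsker's inequality, the expected variation distance is at most $\sqrt\epsilon$.

Subgradients also give lower bounds on $B\rho$. Write $\chi_A(x)=(-1)^{\sum_{j\in A}x_j}$, and $\hat g(A)=\E[g(x)\chi_A(x)]$ for uniform $x$ and scalar or vector valued $g$.

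\begin{lemma}\label{lem:lower}
Let $\mathcal A$ be a family of nonempty subsets of $[n]$. Suppose that for every $A\in\mathcal A$ and $s=\pm1$, the set $\{\chi_A=s\}$ is contained in some $f\in\mathcal C$ with $|f|\le(1-\delta)2^n$. Then $R(\mathcal C,\epsilon)\ge\frac\delta4\sqrt{|\mathcal A|}$ for $\epsilon\le\delta^2/256$.
\end{lemma}
\begin{proof}
Expectations are over uniform $x$. Let $w_0$ minimize $\E\,l(w,x)$ on $W$. By \eqref{eq:kraft} the minimum is at least $n\log2$. By optimality there are $g(x)\in\partial l(w_0,x)$ with $\langle\E g,w-w_0\rangle\ge0$ on $W$, and $\|g(x)\|\le\rho$.

Given $A$, choose $s$ with $s\,\E[\chi_A(x)l(w_0,x)]\ge0$. Take the corresponding $f$, and let $D$ be uniform on $\{\chi_A=s\}$. By convexity,
\[
L_D(w_f)\ge\E\big[(1+s\chi_A)\big(l(w_0,x)+\langle g(x),w_f-w_0\rangle\big)\big]
\ge n\log2-2B\|\hat g(A)\|.
\]
Since $D\le2U_f$, Lemma~\ref{lem:flat} gives $L_D(w_f)\le\log|f|+8\sqrt\epsilon\le n\log2-\delta/2$. So $\|\hat g(A)\|\ge\delta/(4B)$ for all $A\in\mathcal A$, while $\sum_A\|\hat g(A)\|^2\le\rho^2$ by Parseval's identity.
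\end{proof}

\section{Halfspaces and Linear Tests}
A set $S$ of more than $(1+\epsilon)N$ points is not contained in any halfspace $f$ with at most $N$ points. In this section we certify this fact by linear inequalities. For each $x\in S$ we build a test that is linear in a fixed embedding of $f$ and is nonpositive when $x\in f$, although the tests are positive on average. The idea is that the linear form defining $f$ has a sharp lower edge on $S$ at some scale. An edge forces many large Fourier coefficients, and a few bits about $f$ suffice to locate them.

We begin with two tools. The first is a version of exponential tilting; see \cite{CMMZ} for a similar balanced tilt in knapsack counting. Put $M=256n^2$.

\begin{lemma}\label{lem:tilt}
Every halfspace $f$ has a product distribution $Q_f$, with marginals in $[\frac1{2n},1-\frac1{2n}]$, such that $Q_f(x)\ge1/(M|f|)$ for all $x\in f$.
\end{lemma}
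\begin{proof}
After flipping coordinates and perturbing weights, $f=\{a\cdot x\le\theta\}$ with all $a_j>0$. If $|f|\ge2^{n-1}$, use the uniform distribution. Otherwise, by continuity, there is a $\beta>0$ for which $Q(x)\propto e^{-\beta a\cdot x}$ has $Q(f)=1/2$. Call $j$ heavy if $\beta a_j>\log(16n)$, in which case $Q(x_j=1)\le1/(16n)$.

Draw $x,y\sim Q$ independently. With probability at least $\frac14-\frac18$ we have $x\in f$, $y\notin f$, and all heavy coordinates of both are zero. Change $x$ into $y$ one coordinate at a time, in a fixed order. On this event, one of the first $n$ points of the path lies in
\[
f'=\{z\in f:\beta a\cdot z>\beta\theta-\log(16n)\}.
\]
Each point of the path has law $Q$, so $Q(f')\ge1/(8n)$. For $z\in f'$ and any $x\in f$ we have $Q(z)\le16nQ(x)$. Hence $Q(x)\ge1/(128n^2|f|)$. Finally, raise every marginal below $\frac1{2n}$ to $\frac1{2n}$. This multiplies each probability by at least $(1-\frac1{2n})^n\ge\frac12$.
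\end{proof}

The second tool is a standard distance sketch, in the style of \cite{KOR}. Two strings of $b$ bits \emph{match} if they differ in at most $b/5$ places.

\begin{lemma}\label{lem:sketch}
For every radius $\Lambda>0$ and length $b$ there is a random map $\mathbb C^n\to\{0,1\}^b$ under which the images of $v,v'$ match with probability at least $1-e^{-b/50}$ if $\|v-v'\|\le\Lambda$, and at most $e^{-b/50}$ if $\|v-v'\|\ge10\Lambda$.
\end{lemma}
\begin{proof}
Each bit is, independently, the parity of $\lfloor\langle\gamma,v\rangle/(10\Lambda)+s\rfloor$, with $\gamma$ standard Gaussian in $\R^{2n}$ and $s$ uniform in $[0,1]$. The bits of $v$ and $v'$ differ with probability $\E\dist(y,2\mathbb Z)$, where $y=\langle\gamma,v-v'\rangle/(10\Lambda)$. Since $(1-\cos\pi y)/\pi\le\dist(y,2\mathbb Z)\le|y|$, this is at most $0.1$ in the first case and at least $0.3$ in the second. Apply Hoeffding's inequality.
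\end{proof}

\textbf{The setting.} Write every halfspace as $f=\{Y_f\ge0\}$, where $Y_f(x)=a_f\cdot x-\theta_f$ has integer coefficients and $|Y_f|\le2^J$ on the cube. This is possible with $J=O(n\log n)$ \cite{MTT}. Fix $0<\epsilon\le1/2$ and $1\le N\le e^{n+1}$, and let $\mathcal H_N$ be the class of halfspaces with $|f|\le N$. Let $\lambda$ be the least integer with
\[
e^\lambda\ge\max(4M,\ J+1,\ 4/\epsilon),
\]
so that $\lambda=\Theta(\log(n/\epsilon))$. All implied constants in this section are absolute.

A pair $(S,\mu)$ is \emph{admissible} if $S\subseteq\{0,1\}^n$ has more than $(1+\epsilon)N$ points and $\mu$ is a product distribution with $U_S\le2M\mu$. We write $\E_S$ and $\Pr_S$ for uniform $x\in S$. Put
\[
\omega(f)=\sum_z\sqrt{Q_f(z)\mu(z)}\le1,
\]
and call $f$ \emph{close} if $\omega(f)\ge1/(2M)$.

Our tests are functions of $f\in\mathcal H_N$ and of a triple $\xi=(S,\mu,x)$ with $(S,\mu)$ admissible. We usually omit $(S,\mu)$ from the notation. Such a function has \emph{cost} at most $C$ if it equals $\langle\Phi(f),\Psi(\xi)\rangle$ for maps into a Hilbert space with $\|\Phi\|\le1$ and $\|\Psi\|\le C$. This is the factorization norm $\gamma_2$ (see \cite{LS}). Direct sums, direct integrals and tensor products give the following rules.
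\begin{itemize}
\item[(C1)] Cost is subadditive and submultiplicative. It does not increase on taking real parts, or on averaging over randomness whose law does not depend on $f$ or $\xi$.
\item[(C2)] A function of $f$ alone, or of $\xi$ alone, costs at most its supremum norm. Hence, if $m(f)$ is a string of $b$ bits and every $F_m$ costs at most $C$, then $F_{m(f)}(f,\xi)$ costs at most $2^bC$.
\item[(C3)] If every $F_z$ costs at most $C$, so does $\sum_z\sqrt{Q_f(z)\mu(z)}\,F_z$.
\end{itemize}

\textbf{Large Fourier coefficients.} Let $\sigma$ and $\sigma_f$ be the vectors of standard deviations of the coordinates under $\mu$ and $Q_f$. Write the marginals as $\sin^2\alpha_j$ and $\sin^2\alpha'_j$ with angles in $[0,\pi/2]$. Then $\omega(f)=\prod_j\cos(\alpha_j-\alpha_j')\le e^{-\|\alpha-\alpha'\|^2/2}$ and $\|\sigma-\sigma_f\|\le\|\alpha-\alpha'\|$. Therefore
\begin{equation}\label{eq:close}
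\|\sigma-\sigma_f\|\le\sqrt{2\lambda}\qquad\text{if $f$ is close.}
\end{equation}
For $c\in\R^n$ and $t\in\R$ define
\begin{gather*}
u(c)=(\sigma_je^{ic_j})_j,\qquad u_f(t)=(\sigma_{f,j}e^{ita_{f,j}})_j,\\
\nu(c)=\|u(c)-u(0)\|,\qquad \Delta_f(t,c)=\|u_f(t)-u(c)\|.
\end{gather*}
Note that $u_f(t)$ does not depend on $\xi$. Since $\|u(c)-u(c')\|=\nu(c-c')$, the function $\nu$ is even and subadditive. Also $\|u_f(t)-u(ta_f)\|=\|\sigma-\sigma_f\|$, so the triangle inequality gives
\begin{equation}\label{eq:tri}
\begin{gathered}
\|\sigma-\sigma_f\|\le\Delta_f(t,c)\le\|\sigma-\sigma_f\|+\nu(ta_f-c),\\
\nu(ta_f-c)\le2\Delta_f(t,c).
\end{gathered}
\end{equation}

Call $c$ \emph{large} if $|\E_Se^{ic\cdot x}|\ge e^{-201\lambda}$. Large vectors form few clusters. This is the usual near-orthogonality argument, used for example to cover product states in \cite{Bak}.

\begin{lemma}\label{lem:centres}
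There is a set $\Gamma\subset\R^n$, depending only on $(S,\mu)$, with $|\Gamma|\le e^{403\lambda}$, such that every large $c$ has $\nu(c-c')\le29\sqrt\lambda$ for some $c'\in\Gamma$.
\end{lemma}
\begin{proof}
We have $|\E_\mu e^{ic\cdot x}|^2=\prod_j(1-\sigma_j^2|e^{ic_j}-1|^2)\le e^{-\nu(c)^2}$. Suppose that $c^1,\dots,c^K$ are large, with pairwise $\nu$-distances above $29\sqrt\lambda$. For suitable $\zeta_m$ of modulus one, $U_S\le2M\mu$ gives
\[
K^2e^{-402\lambda}\le\E_S\Big|\sum_m\zeta_me^{ic^m\cdot x}\Big|^2
\le\tfrac12e^\lambda\big(K+K^2e^{-420\lambda}\big).
\]
So $K\le e^{403\lambda}$. Let $\Gamma$ be a maximal such family.
\end{proof}

A \emph{scale} is a number $r\in\{1,2,4,\dots,2^J\}$. For $f\in\mathcal H_N$ we have $\Pr_S[Y_f<0]\ge\epsilon/2\ge2e^{-\lambda}$. The at most $e^\lambda$ intervals $[-r,-r/2)$ cover the negative values of $Y_f$, so there is a largest scale $r=r(f)$ with
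\begin{equation}\label{eq:scale}
\Pr\nolimits_S[-r\le Y_f<-r/2]\ge e^{-202\lambda}.
\end{equation}
Let $\kappa_r$ be the Cauchy distribution with density $y/(\pi(t^2+y^2))$, where $y=\lambda/r$.

\begin{lemma}\label{lem:edge}
If $t\sim\kappa_{r(f)}$, then $ta_f$ is large with probability at least $0.99$.
\end{lemma}
\begin{proof}
Let $r=r(f)$. By maximality $\Pr_S[Y_f<-r]\le e^{-201\lambda}$, and so $\Pr_S[-r\le Y_f<0]\ge e^{-\lambda}$. The entire function
\[
F(s)=\E_S\big[\mathbf 1\{Y_f\ge-r\}\,e^{is(Y_f+r)}\big]
\]
has modulus at most one on the upper half-plane, and $F(i\lambda/r)\ge e^{-2\lambda}$. Jensen's inequality for bounded analytic functions \cite[Chapter II]{Gar} bounds $\log|F|$ by the Poisson integral of its boundary values. Thus
\[
\E_{t\sim\kappa_r}\big[-\log|F(t)|\big]\le-\log|F(i\lambda/r)|\le2\lambda.
\]
By Markov's inequality, $|F(t)|\ge e^{-200\lambda}$ with probability at least $0.99$. For these $t$ we get $|\E_Se^{ita_f\cdot x}|\ge e^{-200\lambda}-e^{-201\lambda}\ge e^{-201\lambda}$.
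\end{proof}

The next lemma recognizes this situation at low cost, and passes from most frequencies to all frequencies in a longer range. Put
\[
\Lambda=31\sqrt\lambda,\qquad\Lambda'=10^5\Lambda,\qquad
\Gamma'=\{2000(c-c'):c,c'\in\Gamma\}.
\]
Say that $t$ is \emph{covered} for $f$ if $\Delta_f(t,c)\le\Lambda'$ for some $c\in\Gamma'$.

\begin{lemma}\label{lem:weight}
For every scale $r$ there is a function $q_r(f)\in[0,1]$, of cost $e^{O(\lambda)}$ and independent of $x$, with the following properties.
\begin{itemize}
\item[(i)] If $f$ is close, then $q_{r(f)}(f)\ge0.98$.
\item[(ii)] If $q_r(f)\ge0.9$, then every $t$ with $|t|\le2000\lambda/r$ is covered for $f$.
\end{itemize}
\end{lemma}
\begin{proof}
Use a sketch of radius $\Lambda$ and length $b=O(\lambda)$ with $e^{403\lambda-b/50}\le0.01$. Let $q_r(f)$ be the probability, over the sketch and $t\sim\kappa_r$, that the sketch of $u_f(t)$ matches that of $u(c)$ for some $c\in\Gamma$. By (C1) and (C2) it costs at most $2^b$.

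If $f$ is close and $ta_f$ is large, then \eqref{eq:close}, \eqref{eq:tri} and Lemma~\ref{lem:centres} give a $c\in\Gamma$ with $\Delta_f(t,c)\le\Lambda$. So (i) follows from Lemma~\ref{lem:edge}.

For (ii), let $\mathcal T$ be the set of $t$ with $\Delta_f(t,c)\le10\Lambda$ for some $c\in\Gamma$. Outside $\mathcal T$ a match has probability at most $0.01$, so $\kappa_r(\mathcal T)\ge0.89$. In particular $\|\sigma-\sigma_f\|\le10\Lambda$. Translating $\kappa_r$ by at most $\lambda/r$ changes it by at most $1/\pi$ in variation distance, so $\mathcal T$ meets each such translate of itself. Hence every $t$ with $|t|\le2000\lambda/r$ equals $2000(t_1-t_2)$ with $t_1,t_2\in\mathcal T$. Take corresponding $c^1,c^2\in\Gamma$ and put $c=2000(c^1-c^2)$. By \eqref{eq:tri} and subadditivity, $\Delta_f(t,c)\le10\Lambda+2000\cdot40\Lambda\le\Lambda'$.
\end{proof}

\textbf{The tests.} At a covered frequency we can approximate a cosine of $Y_f(x)$ from below at low cost. We do this by Taylor expansion of a phase with small variance, as is done in pseudorandomness \cite{GKM}.

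\begin{lemma}\label{lem:cos}
For every scale $r$ and real $t$ there is a real function $G_{r,t}(f,x)$ of cost $e^{O(\lambda^2)}$ such that the gap
\[
\omega(f)\cos\big(t(Y_f(x)+3r/4)\big)-G_{r,t}(f,x)
\]
is always nonnegative. Its average over $x\in S$ is at most $3$, and is at most $4e^{-500\lambda}$ if $t$ is covered for $f$.
\end{lemma}
\begin{proof}
First let $c\in\R^n$ depend only on $(S,\mu)$. Let $\alpha_j\in[0,2\pi)$ be $ta_{f,j}$ modulo $2\pi$, and let $\bar\alpha_j$ be the midpoint of the quarter of $[0,2\pi)$ containing it. Put
\[
\delta_j=(\alpha_j-\bar\alpha_j)+[\bar\alpha_j-c_j],
\]
where the bracket is the representative in $[-\pi,\pi)$. Then $\delta_j\equiv ta_{f,j}-c_j\pmod{2\pi}$ and $|\delta_j|\le5\pi/4<4$, whence $|\delta_j|\le3|e^{i\delta_j}-1|$. The bracket depends on $f$ through two bits, so $\delta_j$ costs at most $\pi/4+4\pi<14$.

Write $\psi(x)=t(Y_f(x)+3r/4)$. For $z\in\{0,1\}^n$ let $Z=\sum_j\delta_j(x_j-z_j)$, so that $\psi(x)\equiv\psi(z)+c\cdot(x-z)+Z\pmod{2\pi}$. For even $k$ define
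\[
g_{c,z}=\operatorname{Re}\Big(e^{i\psi(z)}e^{ic\cdot(x-z)}\sum_{m<k}\frac{(iZ)^m}{m!}\Big)-\frac{Z^k}{k!}.
\]
For fixed $z$ this costs at most $(k+1)(14n)^k$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
0\le\cos\psi(x)-g_{c,z}\le2Z^k/k!\le\min\big(2(4n)^k,\ 2^{1-k}\cosh2Z\big).
\end{equation}
For independent $x,z\sim\mu$, the summands of $Z$ are independent and symmetric, so
\[
\E\cosh^22Z\le\E\cosh4Z=\prod_j\big(1+2\sigma_j^2(\cosh4\delta_j-1)\big)\le e^{O(\nu(ta_f-c)^2)}.
\]
If $\Delta_f(t,c)\le10\Lambda'$, this is $e^{O(\lambda)}$ by \eqref{eq:tri}. In that case Cauchy--Schwarz and $U_S\le2M\mu$ give
\begin{equation}\label{eq:near}
\E_S\sum_z\sqrt{Q_f(z)\mu(z)}\,\big(\cos\psi(x)-g_{c,z}\big)
\le2^{1-k}\sqrt{2M}\,e^{O(\lambda)}\le e^{-500\lambda},
\end{equation}
for a suitable even $k=O(\lambda)$, which we now fix.

To choose $c$, use a sketch of radius $\Lambda'$ and length $b=O(\lambda^2)$ with
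\[
2(4n)^k\,e^{806\lambda-b/50}\le e^{-500\lambda}.
\]
Let $g_z=g_{c,z}$ for the first $c\in\Gamma'$, in a fixed order, such that the sketches of $u(c)$ and $u_f(t)$ match. Let $g_z=-1$ if there is none. The choice does not depend on $x$ or $z$, and depends on $f$ through $b$ bits. Define $G_{r,t}$ as the expectation over the sketch of $\sum_z\sqrt{Q_f(z)\mu(z)}\,g_z$. By (C1)--(C3) it costs $e^{O(\lambda^2)}$, and by \eqref{eq:taylor} the gap is nonnegative.

Three events contribute to the average gap. Choosing a $c$ with $\Delta_f(t,c)\le10\Lambda'$ contributes at most $e^{-500\lambda}$, by \eqref{eq:near}. Choosing any other $c$ has probability at most $|\Gamma'|e^{-b/50}\le e^{806\lambda-b/50}$, so by \eqref{eq:taylor} it also contributes at most $e^{-500\lambda}$. Finding no match contributes at most twice its probability. If $t$ is covered, that probability is at most $e^{-b/50}\le e^{-500\lambda}$.
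\end{proof}

\begin{lemma}\label{lem:test}
There is a real function $\tau(f,x)$ of cost $e^{O(\lambda^2)}$ such that, for every admissible pair and every $f\in\mathcal H_N$:
\begin{itemize}
\item[(i)] $\tau(f,x)\le0$ whenever $x\in f$;
\item[(ii)] $\E_S\tau(f,x)\ge-1$, and $\E_S\tau(f,x)\ge3$ if $f$ is close.
\end{itemize}
\end{lemma}
\begin{proof}
For a scale $r$, let $t$ be a centred Gaussian of variance $3200\lambda/r^2$. Then
\[
\varphi_r(y):=\E_t\cos\big(t(y+3r/4)\big)=\exp\big(-1600\lambda(y/r+3/4)^2\big)
\]
is at least $e^{-100\lambda}$ on $[-r,-r/2)$ and at most $e^{-900\lambda}$ on $[0,\infty)$. Define
\[
\tau_r(f,x)=q_r(f)^{4000\lambda}\big(\E_tG_{r,t}(f,x)-e^{-900\lambda}\big),\qquad
\tau=e^{400\lambda}\sum_r\tau_r.
\]
The cost is $e^{O(\lambda^2)}$ by (C1). Since $\E_tG_{r,t}(f,x)\le\omega(f)\varphi_r(Y_f(x))$, property (i) holds.

If $q_r(f)<0.9$, Lemma~\ref{lem:cos} gives $\E_S\tau_r\ge-4\cdot0.9^{4000\lambda}\ge-e^{-420\lambda}$. If $q_r(f)\ge0.9$, then by Lemma~\ref{lem:weight} the frequency $t$ is covered except with probability $\Pr[|t|>2000\lambda/r]\le2e^{-625\lambda}$. Lemma~\ref{lem:cos} now gives
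\begin{equation}\label{eq:gain}
\E_S\tau_r\ge q_r(f)^{4000\lambda}\big(\omega(f)\,\E_S\varphi_r(Y_f)-e^{-498\lambda}\big).
\end{equation}
So each of the at most $e^\lambda$ scales contributes at least $-e^{-420\lambda}$, and $\E_S\tau\ge-1$.

If $f$ is close and $r=r(f)$, then $q_r(f)^{4000\lambda}\ge0.98^{4000\lambda}\ge e^{-81\lambda}$. By \eqref{eq:scale} we also have $\omega(f)\E_S\varphi_r(Y_f)\ge e^{-303\lambda}$. Thus \eqref{eq:gain} is at least $e^{-385\lambda}$, and $\E_S\tau\ge e^{15\lambda}-1\ge3$.
\end{proof}

\section{Convex Models and Main Result}
The tests give an embedding of halfspaces in which averaging parameters creates almost no extra satisfying assignments.

\begin{lemma}\label{lem:embed}
There are $d,R_0\le e^{O(\lambda^2)}$ and vectors $v_f$, $f\in\mathcal H_N$, in the unit ball of $\R^d$ with the following property. Let $V$ be their convex hull, and let $K_x$ be the convex hull of $\{v_f:x\in f\}$. Then for every $v\in V$,
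\[
|\{x:\dist(v,K_x)\le1/R_0\}|\le(1+\epsilon)N.
\]
\end{lemma}
\begin{proof}
Each $K_x$ is nonempty because $\{x\}\in\mathcal H_N$. Besides $\tau$, consider
\[
\tau_0(f,x)=-\log\big(MNQ_f(x)\big).
\]
By Lemma~\ref{lem:tilt} it is nonpositive when $x\in f$. It is affine in $x$ with polynomially bounded coefficients, so its cost is polynomial in $n$. Let $v_f$ be the concatenation of the vectors $\Phi(f)$ for $\tau_0$ and $\tau$, divided by $\sqrt2$. For a suitable $1\le R_0\le e^{O(\lambda^2)}$ and each $\xi$, both tests are real linear functionals of $v_f$ of norm at most $R_0/2$, and both are nonpositive on $K_x$.

Write $v=\E_fv_f$ for a distribution on $\mathcal H_N$, and let $S$ be the set in the statement. For $x\in S$, both tests have $\E_f$-average at most $1/2$. Suppose that $|S|>(1+\epsilon)N$. The test $\tau_0$ shows that
\[
\bar Q(x):=\exp\big(\E_f\log Q_f(x)\big)\ge\frac1{2MN}\qquad(x\in S).
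\]
So the total mass $\zeta$ of $\bar Q$ is at least $1/(2M)$, and it is at most $1$ by the AM--GM inequality. Therefore $\mu=\bar Q/\zeta$ is a product distribution with $U_S\le2M\mu$, and $(S,\mu)$ is admissible.

Moreover $\E_fKL(\mu,Q_f)=-\log\zeta\le\log(2M)$. By Markov's inequality, $KL(\mu,Q_f)\le2\log(2M)$ with probability at least $1/2$. Such $f$ are close, since $\omega(f)\ge e^{-KL(\mu,Q_f)/2}$ by Jensen's inequality. Lemma~\ref{lem:test} gives $\E_f\E_S\tau\ge\frac32-\frac12=1$, contradicting the bound $1/2$.

It remains to reduce the dimension. There are $2^{O(n^2)}$ halfspaces. By the Johnson--Lindenstrauss lemma \cite{JL}, some linear map to dimension $O(n^2R_0^4)$ preserves all inner products of the $v_f$ to within $1/(8R_0^2)$. It changes squared distances between points of $V$ by at most $1/(2R_0^2)$. Apply it, halve all vectors, and replace $R_0$ by $4R_0$.
\end{proof}

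\begin{theorem}\label{thm:upper}
For every $0<\epsilon\le1/2$ there is a convex model with
\[
B\le\sqrt2\qquad\text{and}\qquad d,\rho\le\exp\big(O(\log^2(n/\epsilon))\big)
\]
in which every halfspace $f$ has a parameter $w_f$ with $P_{w_f}(x)\ge e^{-\epsilon}/|f|$ for all $x\in f$. In particular, the model is $\epsilon$-accurate for halfspaces.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:embed} to $N_m=e^{m\epsilon}$ for $0\le m\le\lceil n/\epsilon\rceil$, obtaining $v_f^m$, $V^m$, $K^m_x$ and a common $R_0$. With $\rho_0=R_0\log(2^n/\epsilon)$, put
\[
l_m(v,x)=\log\big((1+2\epsilon)N_m\big)+\rho_0\dist(v,K_x^m).
\]
For $v\in V^m$, all but $(1+\epsilon)N_m$ points $x$ have $e^{-\rho_0\dist(v,K^m_x)}\le\epsilon2^{-n}$. Hence $\sum_xe^{-l_m(v,x)}\le1$.

Let $W$ consist of the tuples $w=(s_m,y_m)_m$ with $s_m\ge0$, $\sum_ms_m=1$ and $y_m\in s_mV^m$. It is compact and convex, and $\|w\|\le\sqrt2$ on it. Define
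\[
l(w,x)=\sum_m\Big(s_m\log\big((1+2\epsilon)N_m\big)+\rho_0\dist(y_m,s_mK_x^m)\Big).
\]
The function $\dist(y,sK_x^m)$ is jointly convex for $s\ge0$ and $1$-Lipschitz in each argument. So $l(\cdot,x)$ is convex and $\rho$-Lipschitz on $W$ with $\rho=e^{O(\lambda^2)}$. The extension $\min_{w'\in W}(l(w',x)+\rho\|w-w'\|)$ has these properties everywhere.

On $W$ we have $l(w,x)=\sum_{s_m>0}s_ml_m(y_m/s_m,x)$, so \eqref{eq:kraft} follows from the convexity of the exponential. Given $f$, choose $m$ with $|f|\le N_m\le e^\epsilon|f|$, and let $w_f$ have $s_m=1$ and $y_m=v_f^m$. Then $l(w_f,x)\le\log|f|+3\epsilon$ for $x\in f$. Replace $\epsilon$ by $\epsilon/3$.
\end{proof}

By Theorem~\ref{thm:sgd}, SGD on this one model learns every halfspace from its satisfying assignments in $\exp(O(\log^2(n/\epsilon)))$ steps. Since the bound on $P_{w_f}$ is pointwise, SGD also reaches expected risk at most $\log|f|+2\epsilon$ when the examples follow an arbitrary distribution on $f$. We can now answer the question of the introduction.

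\begin{theorem}\label{thm:main}
Let $\epsilon=n^{-c}$ for a constant $c>0$, and let $n\to\infty$.
\begin{itemize}
\item[(a)] For the class $\mathcal C$ of halfspaces, $R(\mathcal C,\epsilon)=n^{\Theta(\log n)}$.
\item[(b)] If $c>1$ and $\mathcal C$ contains all threshold functions of degree two, then $R(\mathcal C,\epsilon)=2^{n/2+O(\log n)}$.
\item[(c)] If $c\ge2$, every convex model of the exponential family form
\[
l(w,x)=l_1(w)+l_2(x)-\langle w,\phi(x)\rangle
\]
that is $\epsilon$-accurate for halfspaces has $B\rho\ge\exp(\Omega(n^{1/4}))$, whatever the feature map $\phi$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The upper bound is Theorem~\ref{thm:upper}. Let $k=\lfloor\frac12\log_2(1/\epsilon)\rfloor-4$. If $|A|=k$, the set $\{\chi_A=s\}$ is contained in a disjunction that excludes one assignment of the wrong parity to the variables in $A$. Disjunctions are halfspaces. Lemma~\ref{lem:lower} with $\delta=2^{-k}$ gives
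\[
R(\mathcal C,\epsilon)\ge2^{-k-2}\binom nk^{1/2}=n^{\Omega(\log n)}.
\]

(b) Fix $A\ne\emptyset$ and $s$. By Chebyshev's inequality, with probability at least $1/4$ a uniform $x$ has $\chi_A(x)=-s$ and $\sum_{j\in A}x_j$ within $\sqrt n$ of its mean. At most $2\sqrt n$ values of the sum qualify, so one of them, say $m$, has probability at least $\delta=1/(8\sqrt n)$. The threshold function $\{(\sum_{j\in A}x_j-m)^2\ge1\}$ contains $\{\chi_A=s\}$. Lemma~\ref{lem:lower} gives $R(\mathcal C,\epsilon)\ge\sqrt{2^n-1}/(32\sqrt n)$.

Conversely, $l(w,x)=\log\sum_ye^{w_y}-w_x$ is convex and $\sqrt2$-Lipschitz on $\R^{2^n}$. For any $f$, the vector $\log(2^n/\epsilon)\mathbf 1_f$ has KL error at most $\epsilon$ and norm at most $2^{n/2}\log(2^n/\epsilon)$.

(c) Absorbing $\langle w,\phi(0)\rangle$ into $l_1$, we may assume $\phi(0)=0$, and then $\|\phi\|\le2\rho$. The Hamming balls $\{x:|x\oplus y|\le n/2\}$ are halfspaces of a common size $N$. Let $w(y)$ be their parameters, and for uniform $y$ put
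\[
H(z)=\E_y\,l(w(y),y\oplus z)-\log N.
\]
For $A\ne\emptyset$ we have $\hat H(A)=-\langle\hat w(A),\hat\phi(A)\rangle$. So $\sum_{A\neq\emptyset}|\hat H(A)|\le2B\rho$, by Cauchy--Schwarz and Parseval's identity.

Let $m(j)$ be the average of $H$ on the layer $|z|=j$. Call the layer central if $|j-n/2|\le\sqrt n$; it then has $\Omega(2^n/\sqrt n)$ points. On central layers, Lemma~\ref{lem:flat} gives $|m(j)|=O(\sqrt{\epsilon n})=o(1)$ for $j\le n/2$. With Jensen's inequality it gives $e^{-m(j)}=O(\epsilon\sqrt n)$, and hence $m(j)\ge1$, for $j>n/2$.

The Fourier coefficients of $m(|z|)$ are those of $H$ averaged over each level. For $1\le k<n/2$, its part on levels $k,\dots,n-k$ therefore has mean square at most $(2B\rho)^2/\binom nk$. Suppose that this is at most $1/n$. Being symmetric, that part is then $o(1)$ on every central layer. On even layers $\chi_A=\chi_{[n]\setminus A}$, so there the remaining part is a polynomial in $j$ of degree less than $k$. This polynomial is $o(1)$ at $\Omega(\sqrt n)$ consecutive even integers and at least $1-o(1)$ at the next one.

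A polynomial $p$ with $p(0)=1$ and $|p(1)|,\dots,|p(s)|\le1/3$ has degree $\Omega(\sqrt s)$ \cite{NS}. Rescaling, we get $k=\Omega(n^{1/4})$. So if $k$ is a small enough multiple of $n^{1/4}$, we must have $(2B\rho)^2>\binom nk/n$.
\end{proof}

\section{Conclusion}
We have determined how the convexity assumption of \cite{PP} compares with the threshold assumption of \cite{DDS}. At error $n^{-2}$, halfspaces satisfy it with $B\rho=n^{\Theta(\log n)}$, and threshold functions of higher degree only with $B\rho=2^{n/2+O(\log n)}$. In particular, $B=\rho=1$ is a real restriction, which already excludes disjunctions.

The results concern the size of the model, and hence the number of steps in Theorem~\ref{thm:sgd}. We do not claim that subgradients of our model can be computed efficiently, or that SGD can never converge faster than that theorem guarantees. The lower bounds hold in particular for models with equality in \eqref{eq:kraft}, but our construction uses the inequality, and we do not know whether that is necessary. It also remains open whether polynomial $B\rho$ suffices for halfspaces when $\epsilon$ is a constant.

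\end{document}
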